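# Exponential dependence on smoothness in the adaptive complexity of box-constrained log-concave sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Box constraints are common in Bayesian inference and differential privacy, and it is natural to ask how well samplers for them can be parallelized. We study the number of sequential rounds, each with polynomially many gradient queries, needed to sample from the density proportional to $e^{-f}$ on $[-1,1]^d$, where $f$ is convex and $\beta$-smooth. Fix $\delta>0$. For $1\le\beta\le(1-\delta)\log d$, and any total variation error between an inverse polynomial and $0.9$, we show that this number is
$$\Theta\big(\beta^{-1/4}e^{\beta/4}\log d\big).$$
For $\beta\ge\log d$ it is $\Omega(d^{1/4}/\log d)$. The lower bounds hold even when the minimizer is known. They come from a chain of hidden directions along which the walls of the box exert an exponentially small force. The matching sampler computes two nested Langevin trajectories by one accelerated iteration.

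## 1 Introduction

We consider sampling from a log-concave distribution on a box, given query access to its potential. The cost measure is *adaptivity* (Balkanski and Singer, 2018), the number of rounds used when each round may contain polynomially many queries.

Without constraints, smooth strongly log-concave distributions of fixed condition number can be sampled to constant error in $O(\log^2d)$ rounds (Anari et al., 2024), and even in $O(\log d)$ rounds (Zhou and Sugiyama, 2025). Dogariu (2026) proved a matching $\Omega(\log d)$ bound, with a coefficient that does not grow with the condition number. Other recent lower bounds concern total query counts (Zhou and Suzuki, 2026) and approximate score oracles (Kou and Wang, 2026).

Zhou, Wang and Sugiyama (2025) began the study of lower bounds on the box. Their Theorem 5.1 asserts that convex 1-smooth or 1-Lipschitz potentials need $\widetilde\Omega(d)$ rounds at error $d^{-\omega(1)}$. They left open the optimal bounds, and gave no lower bound for strongly convex potentials on the box. We ask what happens at constant or inverse polynomial error. The answer turns out to depend exponentially on the smoothness.

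**Main result.** Let $\mathcal F(\alpha,\beta)$ be the class of $\alpha$-strongly convex, $\beta$-smooth potentials on $[-1,1]^d$. Throughout, $\beta\ge1$ and $0\le\alpha\le\beta/2$. Define the *effective condition number*
$$\kappa=\min\{\beta/\alpha,\ \beta^{-1/2}e^{\beta/2}\},$$
with $\beta/0=\infty$.

**Theorem 1.1.** *Fix $\delta\in(0,1)$ and $p\ge1$. There is $p'$ such that the following holds for all large $d$. Suppose that $\beta^3\kappa^2\le d^{1-\delta}$, that $d^{-p}\le\varepsilon\le0.9$, and that $d^{p'}\le N\le\exp(d^{\delta/2})$. Then sampling $\mathcal F(\alpha,\beta)$ to total variation error $\varepsilon$, with $N$ first-order queries per round, takes $\Theta(\sqrt\kappa\log d)$ rounds. The implied constants depend only on $\delta$ and $p$.*

This follows by combining Theorems 4.1 and 5.1. Table 1 lists the main consequences.

**Lower bound for log-concave samplers.** For $\alpha=0$ we have $\sqrt\kappa=\beta^{-1/4}e^{\beta/4}$. So at $\beta=c\log d$, with $0<c<1$ fixed, the complexity is $d^{c/4+o(1)}$. No sampler can therefore use $\mathrm{poly}(\beta,\log d)$ rounds.

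If the box is replaced by a standard Gaussian prior, the condition number is at most $1+\beta$. Given the minimizer, $\mathrm{poly}(\beta)\log d$ rounds then suffice (Zhou and Sugiyama, 2025). In its dependence on $\beta$, the uniform prior is exponentially harder. We know of no earlier lower bound for this problem that grows superpolynomially in $\beta$.

**Limits on improving the earlier bound.** At $\beta=1$ the complexity is $\Theta(\log d)$ at every inverse polynomial error. The $\widetilde\Omega(d)$ bound of Zhou, Wang and Sugiyama therefore cannot be extended to such errors.

Their hard instances on the box are 1-Lipschitz. Appendix C shows that one round samples every 1-Lipschitz potential to error $d^{-\Omega(\log d)}$. Hence the Lipschitz case of their theorem cannot hold at all superpolynomially small errors. We do not use their results.

**Table 1.** Rounds on $[-1,1]^d$ with polynomially many queries per round, at errors from $1/\mathrm{poly}(d)$ to $0.9$.

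| Potentials | Range | Rounds |
|---|---|---|
| convex, $\beta$-smooth | $1\le\beta\le(1-\delta)\log d$ | $\Theta(\beta^{-1/4}e^{\beta/4}\log d)$ |
| convex, $\beta$-smooth | $\beta\ge\log d$ | $\Omega(d^{1/4}/\log d)$ |
| $\alpha$-strongly convex, $\beta$-smooth | $\beta^3\kappa^2\le d^{1-\delta}$ | $\Theta(\sqrt\kappa\log d)$ |

## 2 Preliminaries

**Sampling task and function class.** Write $Q=[-1,1]^d$ and $\pi_f\propto e^{-f}\mathbf 1_Q$. Formally, $\mathcal F(\alpha,\beta)$ consists of the $f\in C^2(Q)$ with $\alpha I\preceq\nabla^2f\preceq\beta I$. The algorithm knows $\alpha$ and $\beta$.

**Oracle.** A query $x\in Q$ returns $f(x)$ and $\nabla f(x)$. Our lower bound also holds if the query returns derivatives of all orders.

**Notion of complexity.** In each round, a randomized algorithm chooses at most $N$ queries, using its random seed and the answers from earlier rounds. Computation between rounds is not counted. We write $\mathsf{Comp}(\mathcal F,\varepsilon,N)$ for the least number of rounds with which some algorithm has output law within total variation distance $\varepsilon$ of $\pi_f$, for every $f\in\mathcal F$.

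**Notation.** We use $|\cdot|$ for the Euclidean norm, $u_+$ for $\max\{u,0\}$, and $W_1,W_2$ for Wasserstein distances. Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between lines unless they are numbered. Put
$$\lambda(b)=b^{3/2}e^{-b/2},\qquad \mu=\beta/\kappa=\max\{\alpha,\lambda(\beta)\}.$$
Note that $\lambda\le2$ and $\kappa\ge1$.

## 3 Technical overview

### 3.1 Existing techniques

**Chains of hidden directions.** Parallel lower bounds use a chain of random directions that can only be learned one per round (Nemirovski, 1994; Diakonikolas and Guzmán, 2019). Zhou, Wang and Sugiyama (2025) couple consecutive block sums through a penalty that vanishes near zero. We borrow this device. The geometric decay along our chain is that of Nesterov's (2004) strongly convex example.

**Concentration on the cube.** Klartag (2014) proved that $\pi_f$ has Poincaré and log-Sobolev constants $O(e^\beta)$. His Remark 4.4 shows that some exponential dependence is necessary, using Gaussian coordinates with a common random shift. That example is the starting point of our construction. It is explicit, so by itself it gives no oracle lower bound.

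### 3.2 Technical challenges and our methods

In general a sample minimizes $f$ only up to an additive $O(d)$. Accelerated gradient descent reaches this accuracy on $Q$ in $O(\sqrt\beta)$ steps. The usual reduction from optimization therefore cannot give our bound, and we must control the entropic force that pushes block sums toward the center of the box.

We use the available curvature to keep all coordinates of a block, up to hidden signs, within about $\beta^{-1/2}$ of a common value. Few coordinates then come near a wall. The entropic restoring force on the block has stiffness only $O(\lambda(\beta))$, while the links between blocks have stiffness of order $\beta$. A displacement of the first block therefore travels through $\sqrt\kappa$ links before losing a constant factor.

A flat direction would be visible in the Hessian, so the flatness must also be hidden. We switch the curvature off only when the block sum is large. This leaves a constant force opposing the chain. To weaken it, we group coordinates into known cells that share one hidden sign. This is what lets the argument reach $\beta\approx\log d$.

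For the upper bound, a sharper form of Klartag's covariance estimate shows that a Gaussian convolution of $\pi_f$ is $\Omega(\mu)$-strongly log-concave. We run a Langevin chain for the convolution and estimate its drift by inner chains. Solving the two levels separately would cost an extra logarithm, so we write all the chains as one monotone system.

## 4 Lower bound for box-constrained log-concave sampling

**Theorem 4.1 (Lower bound).** *There are universal constants $c,C>0$ such that, whenever*
$$\Lambda:=\frac{d}{\beta^3\kappa^2\log(2dN)}\ge C,$$
*we have $\mathsf{Comp}(\mathcal F(\alpha,\beta),0.9,N)\ge c\sqrt\kappa\log\Lambda$. This remains true for the subclass of $C^\infty$ potentials whose unique minimizer is the origin.*

For the second row of Table 1, let $N=\mathrm{poly}(d)$ and $\alpha=0$. Choose $\beta'\le\log d$ with $\beta'^2e^{\beta'}\log(2dN)=d/C$. Applying the theorem to $\mathcal F(0,\beta')\subseteq\mathcal F(0,\beta)$ gives $\Omega(d^{1/4}/\log d)$ rounds.

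### 4.1 Construction of hardness potentials

**Parameters.** Universal constants $\kappa_0\ge9$ and $C_2\ge1$ are fixed in the proofs of Lemmas 4.3 and 4.4, respectively. Set
$$(\ell,a)=\begin{cases}\big(\lceil\beta\sqrt\kappa\rceil,\ \beta^2/(\beta+\ell)\big),&\kappa\ge\kappa_0,\\ (1,\ \beta/2),&\kappa<\kappa_0.\end{cases}$$
In the first case, $\beta/(3\sqrt\kappa)\le a\le\beta/\sqrt\kappa$. In both cases,
$$\alpha\le a\le\beta/2,\qquad a\le\beta\sqrt{\kappa_0/\kappa},\qquad a\ell\ge1/2,\qquad \ell\le2\beta\sqrt\kappa.\tag{1}$$
Define
$$\tau^2=2000\,\ell\log(2dN),\qquad k=\Big\lceil\frac{\sqrt\kappa\log\Lambda}{8C_2}\Big\rceil,\qquad m=\ell\Big\lfloor\frac d{(k+1)\ell}\Big\rfloor.$$
Then $a^{-1/2}\le\tau$ and $(k+1)\ell\le Cd\log\Lambda/\Lambda$. For large $\Lambda$ we therefore have
$$\sqrt\kappa\le k\le\frac{\sqrt\kappa\log\Lambda}{4C_2},\qquad m\ge\max\Big\{2,\frac d{4k}\Big\}.\tag{2}$$

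**Blocks and hidden signs.** Split $x$ into blocks $x^0,\dots,x^k\in\mathbb R^m$ and a remainder $x^{\rm rest}$. Split each block into cells of size $\ell$. Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are constant on cells, and put
$$q(z)=\frac\beta2|z-Pz|^2+\frac a2|Pz|^2.$$
Let $v_0=\mathbf 1/\sqrt m$. For $j\ge1$, let $v_j\in\{\pm m^{-1/2}\}^m$ be constant on cells, with all cell signs independent and uniform. Write $u_j=u_j(x)=\langle v_j,x^j\rangle$.

**Scalar functions.** Choose a smooth even function $\phi$ with $0\le\phi''\le1$, such that $\phi=0$ on $[-\tau,\tau]$ and $\phi''=1$ outside $[-2\tau,2\tau]$. For all real $s,t$,
$$|\phi'(t)-t|\le2\tau,\qquad \phi(t+s)-\phi(t)-s\phi'(t)\ge\tfrac12(|s|-4\tau)_+^2.\tag{3}$$

Fix also a smooth $\chi$ with $0\le\chi''\le1/4$ that vanishes on $[0,\infty)$ and is positive on $(-\infty,0)$. Put $\psi(t)=\beta t^2/4+\chi(\sqrt\beta\,t)$. The density proportional to $e^{-\psi}$ on $[-1,1]$ has mode zero. Its mean is at least
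$$\frac1{\sqrt{4\pi\beta}}\int_0^1te^{-t^2/4}\big(1-e^{-\chi(-t)}\big)\,dt=:\frac{c_0}{\sqrt\beta}.\tag{4}$$
This asymmetry supplies the initial displacement of the chain.

**The potential.** Define
$$f_v(x)=\sum_{i=1}^m\psi(x^0_i)+\sum_{j=1}^k\Big[q(x^j)-(a-\alpha)\phi(u_j)+\frac\beta{16}\phi(u_{j-1}-u_j)\Big]+\frac\beta4|x^{\rm rest}|^2,$$
and let $S_v=\{x\in Q:u_k(x)>\tau\}$.

**Lemma 4.2 (Characterization of the output).** *An algorithm using fewer than $k$ rounds outputs a point of $S_v$ with probability at most $0.01$, over its seed and $v$.*

*Proof.* Let $f_v^t$ be obtained from $f_v$ by deleting both $\phi$-terms for every $j>t$. It depends only on $v_1,\dots,v_t$. If $|u_j(x)|<\tau/2$ for all $j\ge t$, then $f_v=f_v^t$ near $x$.

Consider a reference run in which round $t$ is answered using $f_v^t$. Its round-$t$ queries are independent of $v_t,\dots,v_k$, and its output is independent of $v_k$.

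For fixed $x\in Q$ and $j\ge1$, the variable $u_j(x)$ is a sum of $m/\ell$ independent signs with coefficients of size at most $\ell/\sqrt m$. Hoeffding's inequality gives
$$\mathbb P(|u_j(x)|\ge\tau/2)\le2e^{-\tau^2/(8\ell)}=2(2dN)^{-250}.$$
Take a union bound over at most $k^2N+1\le d^2N$ events. With probability at least $0.99$, every round-$t$ reference query has $|u_j|<\tau/2$ for all $j\ge t$, and the reference output is outside $S_v$. On this event, induction on $t$ shows that the true run equals the reference run. ∎

### 4.2 The law of the block sums

Let $e^{-H}$ be the density of $m^{-1/2}\sum_i z_i$ when $z$ has density proportional to $e^{-q}$ on $[-1,1]^m$. Define $H_0$ in the same way, with $\sum_i\psi(z_i)$ in place of $q$.

By Prékopa's theorem, $H$ is $a$-strongly convex and $H_0$ is $\beta/2$-strongly convex. Both tend to infinity at $\pm\sqrt m$. The function
$$g=H-(a-\alpha)\phi$$
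is even and convex.

Flipping the sign of a cell preserves both $q$ and the cube. Hence, for every $v$, the vector $(u_0,\dots,u_k)$ has density proportional to $e^{-\Phi}$ under $\pi_{f_v}$, where
$$\Phi(u)=H_0(u_0)+\sum_{j=1}^k\Big[g(u_j)+\frac\beta{16}\phi(u_{j-1}-u_j)\Big].$$

The next lemma is the source of the exponential dependence.

**Lemma 4.3 (The restoring force is weak).** *There are universal constants $c_1>0$ and $C_1\ge1$ with the following property. If $u_++2\tau\le c_1\sqrt m/\beta$, then every subgradient of $g$ at $u$ is at most $C_1\mu(u_++\sqrt\kappa\,\tau)$.*

*Proof.* Let $\Gamma\in\mathbb R^\ell$ be one cell of the Gaussian vector with density proportional to $e^{-q}$ on $\mathbb R^m$. Put $p(s)=\mathbb P(s\mathbf 1+\Gamma\in[-1,1]^\ell)$. We first find $\theta\in[0,1-c]$, with $\theta a\le C\mu$, such that
$$-p'(s)/p(s)\le\theta a\ell s\qquad(0\le s\le1/\beta).\tag{5}$$

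**Case 1: $\kappa\ge\kappa_0$.** Since $1/a=1/\beta+\ell/\beta^2$, we may write $\Gamma_i=Z_i/\sqrt\beta+Z_0/\beta$ with independent standard Gaussians $Z_0,\dots,Z_\ell$. Thus $p(s)=\mathbb E\,w(Y)^\ell$, where
$$Y=s+Z_0/\beta,\qquad w(y)=\mathbb P(|y+Z_1/\sqrt\beta|\le1).$$
A Chernoff bound and direct differentiation give, respectively,
$$1-w(y)\le2e^{-\beta/2+\beta|y|},\qquad |w''(y)|\le\lambda(\beta)(1+|y|)e^{\beta|y|}.$$
We have $\beta|Y|\le1+|Z_0|$ and $-(w^\ell)''\le\ell|w''|$. Therefore
$$1-p(s)\le C\ell e^{-\beta/2},\qquad -p''(s)\le C\ell\lambda(\beta).$$

Now $\ell\le2\beta e^{\beta/4}$, and a large $\kappa_0$ forces $\beta$ to be large. So $p(s)\ge1/2$. Since $p'(0)=0$, inequality (5) holds with $\theta=2C\lambda(\beta)/a\le6C/\sqrt\kappa$. We fix $\kappa_0$ large enough that also $\theta\le1/2$.

**Case 2: $\kappa<\kappa_0$.** Here $\ell=1$, and $-p'(s)/p(s)=a(s-\bar z(s))$, where $\bar z(s)$ is the mean of $\mathcal N(s,1/a)$ conditioned on $[-1,1]$.

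Since $a\ge1/2$ and $0\le s\le1$, this conditional law has density at most $C\sqrt a$. Its variance is therefore at least $c/a$. The derivative $\bar z'(s)$ is $a$ times this variance, and $\bar z(0)=0$. So (5) holds with $\theta=1-c$. Moreover $a\le\kappa_0\mu$.

**From (5) to the force.** Subgradients of $g$ at negative points are nonpositive, so assume $u\ge0$. The function $W(t)=H(t)-at^2/2$ is convex. Expanding $q(z-r\mathbf 1/\sqrt m)$ shows that
$$\int e^{-W(t)-a(t-r)^2/2}\,dt=\text{const}\cdot p(r/\sqrt m)^{m/\ell}.$$
Differentiate the logarithm in $r$ and apply (5). For $0\le r\le\sqrt m/\beta$, the probability density proportional to the integrand has mean at least $(1-\theta)r$. By Fact A.1, its mode $\hat t$ is at least $(1-\theta)r-a^{-1/2}$.

Take $r=(u+2a^{-1/2})/(1-\theta)$, which is at most $\sqrt m/\beta$ if $c_1$ is small. Then $\hat t>u$ and $a(r-\hat t)\in\partial W(\hat t)$. Every subgradient of $W$ at $u$ is therefore at most
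$$a(r-u)=\frac{\theta au+2\sqrt a}{1-\theta}\le C(\mu u+a\tau).$$
By (3), the derivative of $g-W$ at $u$ is at most $\alpha u+2a\tau$. Finally, $\alpha\le\mu$, and (1) gives $a\le C\mu\sqrt\kappa$. ∎

**Lemma 4.4 (The displacement reaches the last block).** *If $\Lambda$ is large enough, every minimizer $u^*$ of $\Phi$ satisfies $u_k^*>6k\tau$.*

*Proof.* Set
$$C_2=128C_1,\qquad \omega=\frac{C_2}{\sqrt\kappa},\qquad b_j=6k\tau(1+\omega)^{k-j},\qquad A=\frac{\min\{c_0,c_1\}\sqrt m}{3\beta}.$$
By (2), $(1+\omega)^k\le\Lambda^{1/4}$. Using (1) and (2),
$$\frac{b_0^2}{A^2}\le\frac{Ck^3\tau^2\beta^2\Lambda^{1/2}}d\le\frac{C\log^3\Lambda}{\Lambda^{1/2}}\le1.$$
In particular $\tau\le A$, so Lemma 4.3 applies at every $u\le A$.

Put $t_j=\phi'(u^*_{j-1}-u^*_j)$ and $t_{k+1}=0$. The optimality conditions are
$$\tfrac\beta{16}(t_j-t_{j+1})\in\partial g(u_j^*)\quad(1\le j\le k),\qquad -\tfrac\beta{16}t_1\in\partial H_0(u_0^*).$$

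Suppose that $u_k^*\le6k\tau=b_k$. We prove by downward induction that
$$u_j^*\le b_j\quad\text{and}\quad t_{j+1}\le\omega b_{j+1}/2.$$
This holds for $j=k$. Assume it for some $j\ge1$. Lemma 4.3 and $\sqrt\kappa\,\tau\le b_j$ give
$$t_j\le\Big(\frac\omega{2(1+\omega)}+\frac{32C_1}\kappa\Big)b_j\le\frac\omega2b_j.$$
The last step uses $\omega^2/(2(1+\omega))\ge C_2/(4\kappa)$. Next, (3) and $4\tau\le\omega b_j$ give
$$u^*_{j-1}\le u_j^*+t_j+2\tau\le(1+\omega)b_j=b_{j-1}.$$
This completes the induction. It yields $u_0^*\le A$ and $t_1\le A$.

By (4) and Fact A.1, the minimizer of $H_0$ is at least $c_0\sqrt{m/\beta}-\sqrt{2/\beta}\ge3A-\tau\ge2A$. Strong convexity then forces every subgradient of $H_0$ at $u_0^*$ to be at most $-\beta A/2$. Hence $t_1\ge8A$, a contradiction. ∎

### 4.3 Proof of Theorem 4.1

**Verification of $f_v$.** First leave out the link terms $\phi(u_{j-1}-u_j)$. In a block $j\ge1$, the Hessian equals $\beta I$ on $\ker P$ and has eigenvalues in $[\alpha,a]$ on the range of $P$. In block $0$ and on the remainder, its eigenvalues lie in $[\beta/2,3\beta/4]$.

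The links add a positive semidefinite matrix of norm at most $\beta/4$. This matrix is supported on the span of the $v_j$, which is orthogonal to the copies of $\ker P$ in blocks $j\ge1$. Thus $f_v\in\mathcal F(\alpha,\beta)$.

At the origin the gradient vanishes and the Hessian is positive definite. So the origin is the unique minimizer.

**Bound on the total variation distance.** Let $u_k\le\tau$ and put $s=u-u^*$. By Lemma 4.4, $|s_k|\ge5k\tau$. The optimality conditions, convexity of $g$, strong convexity of $H_0$ and (3) give
$$\Phi(u)-\Phi(u^*)\ge\frac\beta4s_0^2+\frac\beta{32}\sum_{j=1}^k(|s_{j-1}-s_j|-4\tau)_+^2.$$
By Cauchy–Schwarz and the triangle inequality, the right side is at least
$$\frac{\beta(|s_k|-4k\tau)^2}{32(k+1)}\ge\frac{k\tau^2}{64}.$$
Fact A.2 now shows that $\pi_{f_v}(S_v)\ge1-2^{k+1}e^{-k\tau^2/128}\ge0.99$ for every $v$.

Together with Lemma 4.2, this shows that an algorithm with fewer than $k$ rounds has error at least $0.98$ on average over $v$. It therefore has error at least $0.98$ for some $v$. ∎

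**Initial condition.** Since $0\le f_v\le\beta d/2$, the uniform law on $Q$ has density at most $e^{\beta d/2}$ with respect to $\pi_{f_v}$. For polylogarithmic $\beta$, this is an $\widetilde O(d)$ Rényi warm start in the sense of Zhou, Wang and Sugiyama (2025). An algorithm can draw from it without queries, so the lower bound applies with this start.

## 5 A matching upper bound

**Theorem 5.1 (Upper bound).** *Let $\varepsilon\in(0,1)$ and $M=2d\beta\kappa/\varepsilon$. The class $\mathcal F(\alpha,\beta)$ can be sampled to total variation error $\varepsilon$ in $O(\sqrt\kappa\log M)$ rounds of $M^{O(1)}$ gradient queries. Neither the minimizer nor a warm start is required.*

### 5.1 Ingredients

The following three lemmas are proved in Appendix B. The first sharpens the covariance bound of Klartag (2014).

**Lemma 5.2.** *If $U\in C^2(Q)$ and $0\preceq\gamma I\preceq\nabla^2U\preceq bI$ with $b>0$, then $\mathrm{Cov}(\pi_U)\preceq(\gamma+\lambda(b)/21)^{-1}I$.*

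For a convex $U\in C^1(D)$ on $D=[-R,R]^d$, define the *implicit Langevin chain* by $x_0=0$ and
$$x_j=\arg\min_{x\in D}\Big\{U(x)+\frac1{2h}|x-x_{j-1}-\sqrt{2h}\,\xi_j|^2\Big\},\qquad 1\le j\le K.$$
Here the $\xi_j$ are independent standard Gaussian vectors.

**Lemma 5.3.** *Suppose $U$ is $\nu$-strongly convex and $G$-Lipschitz on $D$, with $G,R\ge1$. Let $\pi\propto e^{-U}\mathbf 1_D$, and let $J$ be an independent uniform index in $\{1,\dots,K\}$. Then*
$$W_2^2(\mathrm{law}(x_J),\pi)\le\frac1\nu\Big(\frac{dR^2}{Kh}+G^2h+14dG\sqrt h\Big).$$

Write $\mathsf N(z)$ for the normal cone of the feasible set at $z$. A map $B$ is *monotone* if $\langle Bz-Bz',z-z'\rangle\ge0$ for all $z,z'$.

**Lemma 5.4.** *Let $\mathcal Z$ be a compact convex subset of a Euclidean space. Let $F$ be convex and $L$-smooth on $\mathcal Z$, and let $B$ be a known affine monotone map. Suppose that, for some $z^*\in\mathcal Z$ and known $0<\rho\le L$ and $\epsilon_0>0$,*
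$$w\in\mathcal Z,\quad e\in\nabla F(w)+Bw+\mathsf N(w)\quad\Longrightarrow\quad\|w-z^*\|\le\|e\|/\rho+\epsilon_0.\tag{6}$$
*Then a fixed number $O\big(\sqrt{L/\rho}\,\log(2+\operatorname{diam}\mathcal Z/\epsilon_0)\big)$ of evaluations of $\nabla F$ in $\mathcal Z$ suffices to find $z\in\mathcal Z$ with $\|z-z^*\|\le2\epsilon_0$.*

### 5.2 Proof of Theorem 5.1

**Reduction to bounded gradients.** Query $b=\nabla f(0)$. The function $f_0=f-\langle b,\cdot\rangle$ is $\beta\sqrt d$-Lipschitz. Put
$$G_0=8\beta d^{3/2}/\varepsilon^2,\qquad S=\{i:|b_i|>G_0\},\qquad \bar x_S=-\operatorname{sign}(b_S),$$
and define $\tilde f(x)=\langle b,x\rangle+f_0(\bar x_S,x_{S^c})$.

Let $i\in S$. Under both $\pi_f$ and $\pi_{\tilde f}$, the density of $|x_i-\bar x_i|$ given the other coordinates has logarithmic derivative at most $-G_0/2$. Its mean is therefore at most $2/G_0$. Consequently
$$\mathsf{KL}(\pi_f\|\pi_{\tilde f})+\mathsf{KL}(\pi_{\tilde f}\|\pi_f)=\mathbb E_{\pi_f}(\tilde f-f)+\mathbb E_{\pi_{\tilde f}}(f-\tilde f)\le\frac{4\beta d^{3/2}}{G_0}=\frac{\varepsilon^2}2.$$
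By Pinsker's inequality, the two laws are within total variation distance $\varepsilon/2$.

Under $\pi_{\tilde f}$, the coordinates in $S$ are independent of the rest and have known laws. The potential of the remaining coordinates is the restriction of $f$ to a face of $Q$. It thus suffices to achieve error $\varepsilon/2$ when $f$ is $G$-Lipschitz, for a known $1\le G\le M^{O(1)}$.

**Gaussian convolution.** We use the joint law underlying the proximal sampler of Lee et al. (2021). Let $\gamma=\max\{1,\alpha\}$ and
$$U_y(x)=f(x)+\frac\gamma2|x-y|^2,\qquad V(y)=-\log\int_Qe^{-U_y}.$$
If $X\sim\pi_f$ and $Y\mid X\sim\mathcal N(X,I/\gamma)$, then $Y$ has density proportional to $e^{-V}$. Given $Y=y$, the law of $X$ is $\pi_{U_y}$. Write $\mathsf m(y)$ for its mean. Then
$$\nabla V(y)=\gamma(y-\mathsf m(y)),\qquad\nabla\mathsf m(y)=\gamma\,\mathrm{Cov}(\pi_{U_y}).$$

Lemma 5.2 gives $\mathrm{Cov}(\pi_{U_y})\preceq(\gamma+\mu/35)^{-1}I$. For $\alpha\le1$ this uses $\lambda(\beta+1)\ge e^{-1/2}\lambda(\beta)$, and for $\alpha>1$ it uses $\mu\le2\alpha$. Hence $\mathsf m$ is 1-Lipschitz. Since $\mu\le2\gamma$, the function $V$ is $\nu$-strongly convex with $\nu=\mu/40\le\gamma$.

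**Trajectories as equations.** As in Picard methods (Shen and Lee, 2019; Anari et al., 2024), we draw all the noise first. For a path $x=(x_1,\dots,x_K)$, with $x_0=0$, put
$$\|x\|^2=\frac1K\sum_j|x_j|^2,\qquad(\mathsf D_\xi x)_j=\frac{x_j-x_{j-1}-\sqrt{2h}\,\xi_j}h.$$
The affine map $\mathsf D_\xi$ is monotone. The implicit chain solves $0\in\mathsf D_\xi x+\nabla U(x)+\mathsf N(x)$, where $\nabla U$ acts on each entry. So if $U$ is $s$-strongly convex, every feasible path $x'$ satisfies
$$e\in\mathsf D_\xi x'+\nabla U(x')+\mathsf N(x')\quad\Longrightarrow\quad\|x'-x\|\le\|e\|/s.\tag{7}$$

Let $\eta=M^{-O(1)}$ be a tolerance, fixed at the end. Put $R=1+\sqrt{2\log(2d/\eta)}$ and $D=[-R,R]^d$, so that $\mathbb P(Y\notin D)\le\eta$. Take independent noise sequences $\xi$ and $\zeta$, and define:

- $y^*$, the implicit chain for $V$ on $D$ with noise $\xi$;
- $x(y)$, the implicit chain for $U_y$ on $Q$ with noise $\zeta$, for each $y\in D$;
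- $\widehat{\mathsf m}(y)$, the average of the $K$ entries of $x(y)$.

By (7), $\|x(y)-x(y')\|\le|y-y'|$. Also by (7), $\widehat{\mathsf m}(y)$ is a $\sqrt{2/(Kh)}$-Lipschitz function of $\zeta\in\mathbb R^{Kd}$.

**Choice of step size and length.** All these potentials are $(G+\gamma(R+1)\sqrt d)$-Lipschitz on their domains. Choose $h=M^{-O(1)}$ and then $K=M^{O(1)}$ so that Lemma 5.3 gives $W_2$ error at most $\eta$ for every chain. In particular, $|\mathbb E\widehat{\mathsf m}(y)-\mathsf m(y)|\le\eta$.

Gaussian concentration in each coordinate gives
$$\mathbb P\big(|\widehat{\mathsf m}(y)-\mathbb E\widehat{\mathsf m}(y)|>\eta\big)\le2d\,e^{-Kh\eta^2/(4d)}.$$
Take a union bound over an $\eta$-net of $D$ with at most $(3R\sqrt d/\eta)^d$ points. Both $\mathsf m$ and $\widehat{\mathsf m}$ are 1-Lipschitz. After increasing $K$ polynomially, we obtain with probability at least $1-\eta$ that
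$$\sup_{y\in D}|\widehat{\mathsf m}(y)-\mathsf m(y)|\le4\eta.\tag{8}$$

**One system for all chains.** A point $z=(y,x)$ of $\mathcal Z=D^K\times Q^{K\times K}$ consists of an outer path $y$ and inner paths $x_1,\dots,x_K$. Give it the norm
$$\|z\|^2=\frac1K\sum_i|y_i|^2+\frac1{K^2}\sum_{i,j}|x_{ij}|^2.$$
With $\bar x_i=K^{-1}\sum_jx_{ij}$, define
$$F(z)=\frac1{K^2}\sum_{i,j}f(x_{ij}),$$
$$(Bz)^y_i=(\mathsf D_\xi y)_i+\gamma(y_i-\bar x_i),\qquad(Bz)^x_{ij}=(\mathsf D_\zeta x_i)_j+\gamma(x_{ij}-y_i).$$

In this norm, $F$ is convex and $\beta$-smooth, with gradient $(0,(\nabla f(x_{ij}))_{ij})$. Evaluating it takes one round of $K^2$ queries. The map $B$ is known to the algorithm. It is monotone because its coupling terms form the gradient of the convex function $\frac\gamma{2K^2}\sum_{i,j}|x_{ij}-y_i|^2$.

Assume (8). We check (6) for $z^*=(y^*,(x(y_i^*))_i)$. Let $e=(e^y,e^x)\in\nabla F(z)+Bz+\mathsf N(z)$.

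Applying (7) to the $i$-th inner path gives $\|x_i-x(y_i)\|\le\|e^x_i\|/\gamma$. Hence
$$\gamma|\bar x_i-\mathsf m(y_i)|\le\|e_i^x\|+4\gamma\eta.$$
The outer path satisfies the inclusion for $V$ with residual $e_i^y+\gamma(\bar x_i-\mathsf m(y_i))$. A second use of (7) gives
$$\|y-y^*\|\le(2\|e\|+4\gamma\eta)/\nu.$$
Therefore
$$\|z-z^*\|\le2\|y-y^*\|+\frac{\|e\|}\gamma\le\frac{5\|e\|}\nu+\frac{8\gamma\eta}\nu.$$

Run the method of Lemma 5.4 with $L=\beta$, $\rho=\nu/5$ and $\epsilon_0=8\gamma\eta/\nu$. It takes $O(\sqrt\kappa\log M)$ rounds. From its output, select $x_{IJ}$ with independent uniform indices $I,J$.

**Bound on the total variation distance.** Four errors contribute to $W_1(\mathrm{law}(x_{IJ}),\pi_f)$.

1. Replacing the computed point by $x_J(y_I^*)$ costs at most $2\epsilon_0+2\sqrt d\,\eta$, including the failure of (8).
2. Replacing $y_I^*$, which is independent of $(\zeta,J)$, by $Y$ conditioned on $D$ costs at most $\eta$.
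3. Replacing the law of $x_J(y)$ by $\pi_{U_y}$ costs at most $\eta$.
4. Removing the conditioning on $Y\in D$ costs at most $2\sqrt d\,\eta$.

Put $\sigma=\varepsilon/(12Gd)$, and choose $\eta$ so that the sum is at most $\sigma\varepsilon/2$. The algorithm adds $\mathcal N(0,\sigma^2I)$ noise to $x_{IJ}$ and outputs the projection of the result onto $Q$.

Before projection, the output law is within total variation distance $W_1/(2\sigma)\le\varepsilon/4$ of $\pi_f*\mathcal N(0,\sigma^2I)$. Along each coordinate line, $\pi_f$ is unimodal, so its variation is twice its maximum. By Fact A.3, translating $\pi_f$ by a vector $t$ therefore changes it by at most $3G\|t\|_1$ in total variation. Thus the convolution is within $3Gd\sigma=\varepsilon/4$ of $\pi_f$.

Projection preserves $\pi_f$ and cannot increase the distance. The error is at most $\varepsilon/2$, as required. ∎

## 6 Conclusions and future work

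For $1\le\beta\le(1-\delta)\log d$ and errors from inverse polynomial to constant, we determined the adaptive complexity of $\beta$-smooth log-concave sampling on the cube up to a constant factor. For this purpose, the box is worth $\Theta(\beta^{3/2}e^{-\beta/2})$ in strong convexity.

Our bounds do not match for polylogarithmic $\beta\ge\log d$. Adding $c|x|^2/d$ to the potential and applying Theorem 5.1 gives $\widetilde O(\sqrt d)$ rounds at constant error, while our lower bound is $\widetilde\Omega(d^{1/4})$. We also have not optimized the number of queries per round or the arithmetic between rounds.

## Appendix A: Useful tools

**Fact A.1.** *If a density on an interval has an $a$-strongly convex potential $H$, then its mean and its mode $\hat t$ differ by at most $a^{-1/2}$.*

Indeed, integration by parts gives $a\,\mathbb E(t-\hat t)^2\le\mathbb E[(t-\hat t)H'(t)]\le1$.

**Fact A.2.** *Under a log-concave density proportional to $e^{-\Phi}$ on $\mathbb R^n$ with mode $u^*$, we have $\mathbb P(\Phi-\Phi(u^*)\ge t)\le2^ne^{-t/2}$.*

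Normalize $\Phi(u^*)=0$. Convexity gives $\Phi((u+u^*)/2)\le\Phi(u)/2$, so $\mathbb E e^{\Phi/2}\le2^n$. Now apply Markov's inequality.

**Fact A.3.** *If $\log g$ is $G$-Lipschitz on a compact interval of length at least $2$, with $G\ge1$, then $\max g\le eG\int g$.*

This follows by integrating over an interval of length $1/G$ next to a maximum point.

**Fact A.4** (Durmus et al., 2019, Lemma 5). *Write $\mathcal H(\rho)=\int\rho\log\rho$. Let $\rho,\pi$ be probability measures on $\mathbb R^d$ with finite second moments and $\mathcal H(\pi)<\infty$. For $\tilde\rho=\rho*\mathcal N(0,2hI)$,*
$$W_2^2(\tilde\rho,\pi)\le W_2^2(\rho,\pi)+2h\big(\mathcal H(\pi)-\mathcal H(\tilde\rho)\big).$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.2

As in Klartag (2014), the gain comes from functions that vanish at both ends of each coordinate line. We use the Bochner formula in place of his transport argument; see Barthe and Klartag (2019) for this method.

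**One dimension.** Let $V''\le b$ on $[-1,1]$ and $w(\pm1)=0$. Put $\mathcal E=\int w'^2e^{-V}$. Cauchy–Schwarz on each side of $x$ gives
$$w(x)^2\le\mathcal E\,\frac{\int_{-1}^xe^V\int_x^1e^V}{\int_{-1}^1e^V}.$$
For $s<x<t$, we have $V(x)\ge\min\{V(s),V(t)\}-\frac b2(x-s)(t-x)$. Therefore
$$\int w^2e^{-V}\le\frac{\mathcal E}{\int e^V}\iiint_{s<x<t}\big(e^{V(s)}+e^{V(t)}\big)e^{b(x-s)(t-x)/2}\,dx\,ds\,dt.$$
The integral of the last factor over $x$ is at most $\sqrt{2\pi/b}\,e^{b(t-s)^2/8}\le\sqrt{2\pi/b}\,e^{b(t-s)/4}$. In each of the two terms, integrate over the endpoint that does not appear in $V$. This gives
$$\int w^2e^{-V}\le2\sqrt{2\pi/b}\cdot\frac4be^{b/2}\,\mathcal E\le\frac{21}{\lambda(b)}\mathcal E.\tag{9}$$

**The cube.** Let $\pi=\pi_U$ and $\mathcal Lw=\Delta w-\langle\nabla U,\nabla w\rangle$. Take $w$ to be a *cosine polynomial*, meaning a finite linear combination of products $\prod_i\cos(n_i\pi(x_i+1)/2)$ with integers $n_i\ge0$.

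Then $\partial_iw$ vanishes on the faces $x_i=\pm1$. So does $\partial_j\partial_iw$ for $j\ne i$. All boundary terms vanish when we integrate by parts, and
$$\int(\mathcal Lw)^2d\pi=\int\Big(\sum_{i,j}(\partial_{ij}w)^2+\langle\nabla w,\nabla^2U\nabla w\rangle\Big)d\pi.$$
Keep the terms with $i=j$, and apply (9) to $\partial_iw$ on each line in direction $i$. The right side is then at least $\rho\int|\nabla w|^2d\pi$, where $\rho=\gamma+\lambda(b)/21$.

For a centered affine function $g$ with $|\nabla g|=1$, it follows that
$$\Big|\int g\,\mathcal Lw\,d\pi\Big|=\Big|\int\langle\nabla g,\nabla w\rangle d\pi\Big|\le\rho^{-1/2}\|\mathcal Lw\|_{L^2(\pi)}.$$
This proves $\mathrm{Var}(g)\le1/\rho$, provided the functions $\mathcal Lw$ are dense among the centered functions in $L^2(\pi)$.

**Density.** Let $\varphi\in L^2(\pi)$ be orthogonal to every $\mathcal Lw$, and put $r=\varphi e^{-U}$. Then $\int_Qr\Delta w=\int_Qr\langle\nabla U,\nabla w\rangle$. Taking $w$ to be a partial cosine sum of $r$ gives $\|\nabla w\|_{L^2}\le\|r\nabla U\|_{L^2}$. Hence $r$ and $\varphi$ belong to $H^1(Q)$.

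Thus $\int\langle\nabla\varphi,\nabla w\rangle d\pi=0$ for every cosine polynomial $w$. These are dense in $H^1(Q)$, so $\varphi$ is constant. ∎

### B.2 Proof of Lemma 5.3

We follow the variational approach of Bernton (2018) and Durmus et al. (2019). Define
$$U_h(y)=\min_{x\in D}\Big\{U(x)+\frac{|x-y|^2}{2h}\Big\},\qquad Z=\int_De^{-U},\qquad Z_h=\int_{\mathbb R^d}e^{-U_h},$$
and let $T(y)$ be the minimizer. For $x\in D$, strong convexity gives
$$(1+\nu h)|T(y)-x|^2\le|y-x|^2+2h\big(U(x)-U_h(y)\big).$$

Let $\rho_j=\mathrm{law}(x_j)$ and $\tilde\rho=\rho_{j-1}*\mathcal N(0,2hI)$. Integrate the last inequality against an optimal coupling of $\tilde\rho$ and $\pi$, and apply Fact A.4. We have $\mathcal H(\pi)+\int U\,d\pi=-\log Z$ and $\mathcal H(\tilde\rho)+\int U_h\,d\tilde\rho\ge-\log Z_h$. Therefore
$$(1+\nu h)W_2^2(\rho_j,\pi)\le W_2^2(\rho_{j-1},\pi)+2h\log(Z_h/Z).\tag{10}$$

Let $\Pi$ be the projection onto $D$. For $x\in D$ we have $|x-y|^2\ge|x-\Pi y|^2+|y-\Pi y|^2$. Hence
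$$U_h(y)\ge U(\Pi y)-\frac{G^2h}2+\frac{|y-\Pi y|^2}{2h}.$$
The image of $e^{-|y-\Pi y|^2/(2h)}dy$ under $\Pi$ is a product measure. Each factor is Lebesgue measure on $[-R,R]$ plus an atom of mass $\sqrt{\pi h/2}$ at each endpoint. Applying Fact A.3 one coordinate at a time gives
$$Z_h/Z\le e^{G^2h/2}(1+7G\sqrt h)^d.$$
Sum (10) over $j$. The bound $W_2^2(\rho_0,\pi)\le dR^2$ and convexity of $W_2^2$ under mixtures finish the proof. ∎

### B.3 Proof of Lemma 5.4

We use an implicit variant of the accelerated scheme of Chen, Lan and Ouyang (2017), with restarts. Every inclusion below has a solution, since it is a variational inequality for a continuous map on a compact convex set.

Start from $\bar z_0=z_0\in\mathcal Z$. With $\theta_t=2/(t+1)$, compute $g_t$, $z_t$ and $\bar z_t$ from
$$g_t=\nabla F\big((1-\theta_t)\bar z_{t-1}+\theta_tz_{t-1}\big),$$
$$0\in g_t+Bz_t+\tfrac{2L}t(z_t-z_{t-1})+\mathsf N(z_t),\qquad \bar z_t=(1-\theta_t)\bar z_{t-1}+\theta_tz_t.$$

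For any $w\in\mathcal Z$, put $\mathcal G_w(z)=F(z)-F(w)+\langle Bw,z-w\rangle$. Smoothness and convexity give
$$\mathcal G_w(\bar z_t)\le(1-\theta_t)\mathcal G_w(\bar z_{t-1})+\theta_t\langle g_t+Bw,z_t-w\rangle+\tfrac{L\theta_t^2}2\|z_t-z_{t-1}\|^2.$$
Monotonicity of $B$ and the definition of $z_t$ give
$$\langle g_t+Bw,z_t-w\rangle\le\tfrac Lt\big(\|z_{t-1}-w\|^2-\|z_t-w\|^2-\|z_t-z_{t-1}\|^2\big).$$
Combine the two, multiply by $t(t+1)$, and sum. For every $w\in\mathcal Z$,
$$\mathcal G_w(\bar z_T)\le2L\|z_0-w\|^2/T^2.$$

Take $T=\lceil8\sqrt{2L/\rho}\rceil$. For the analysis, choose $w$ with
$$\rho(\bar z_T-w)\in\nabla F(w)+Bw+\mathsf N(w),$$
and put $s=\|\bar z_T-w\|$. Convexity gives $\mathcal G_w(\bar z_T)\ge\rho s^2$, so $8s\le\|z_0-w\|$. Assumption (6) gives $\|w-z^*\|\le s+\epsilon_0$. It follows that $7s\le\|z_0-z^*\|+\epsilon_0$, and hence
$$\|\bar z_T-z^*\|\le2s+\epsilon_0\le\tfrac27\|z_0-z^*\|+\tfrac97\epsilon_0.$$
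After $n$ restarts, the distance is at most $(2/7)^n\operatorname{diam}\mathcal Z+\frac95\epsilon_0$. ∎

## Appendix C: One round for 1-Lipschitz potentials

**Proposition C.1.** *For large $N$, one round of $N+1$ value queries samples every 1-Lipschitz potential on $Q$ to total variation error $\exp(-\Omega(\log^2N))$.*

*Proof.* Put $s=\frac18\log N$ and query independent uniform points $x_0,\dots,x_N$. For $i\ge1$, accept $x_i$ with probability $\min\{1,e^{f(x_0)-f(x_i)-2s}\}$. Output the first accepted point, or the origin if there is none.

For the analysis, shift $f$ to have mean zero under the uniform law. That law is a 1-Lipschitz image of the standard Gaussian, so $\mathbb Ee^{tf}\le e^{t^2/2}$ for all $t$. Except with probability $2e^{-s^2/2}$, we have $|f(x_0)|\le s$.

On this event, the minimum truncates the acceptance probability only on $\{f<-s\}$. By Cauchy–Schwarz and $\mathbb Ee^{-f}\ge1$, this set has $\pi_f$-mass at most $e^{1-s^2/4}$. Each proposal is accepted with probability at least $e^{-4s}/2=1/(2\sqrt N)$. The total error is therefore at most $2e^{-s^2/2}+e^{1-s^2/4}+e^{-\sqrt N/2}$. ∎
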